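\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill $\blacksquare$\vskip 0.2cm}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{First Integrals of Nilpotent and Solvable\\ Approximations of Almost-Riemannian Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
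\maketitle

\begin{abstract}
Near a nonresonant tangency point of an almost-Riemannian structure, every first integral that is polynomial in the momenta is a polynomial in the Hamiltonian. At a generic tangency point in dimension $n\geq 3$, the polynomial integrability of the nilpotent approximation is therefore lost by the solvable approximation and by all its refinements. In dimension $3$ and step $2$ the optimal condition on the tangency is found.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$, $n\geq 2$, be an orthonormal frame of a smooth Almost-Riemannian Structure (ARS) on a connected open subset $M$ of $\R^n$. This means that:
\begin{enumerate}
\item the frame is bracket generating;
\item the singular locus $\Z=\{\det(X_1,\dots,X_n)=0\}$ has empty interior.
\end{enumerate}
We write $\Delta_p$ for the span of the $X_i(p)$. The normal geodesics are given by the Hamiltonian $H(\psi)=\sum_i\langle\psi,X_i\rangle^2$ on $T^*M$.

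In this paper a \textbf{first integral} on a connected open set $O$ is a smooth function $F$ on $T^*O$, \textbf{polynomial in the momenta}, such that $\{H,F\}=0$. It is \textit{trivial} if it is a polynomial in $H$ with constant coefficients. The homogeneous components of $F$ in the momenta are first integrals, so we can always take $F$ homogeneous, of degree $d$ say. Outside $\Z$ these are the Killing tensors of the metric. A structure is \textit{integrable} if it has $n$ independent first integrals in involution.

Jouan and Manr\'iquez \cite{JM} replace the nilpotent approximation $\widehat X_1,\dots,\widehat X_n$, when it degenerates, by a \textit{solvable approximation}, and prove that the latter is a linear ARS on a Lie group or a homogeneous space. For generic structures of dimension $n\geq3$ they find that this is needed exactly at the tangency points. At such a point $\widehat X_n=0$, and this field is replaced by the homogeneous component $\widetilde X_n$ of degree $0$ of $X_n$.

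The generic nilpotent approximations are integrable (Proposition \ref{Integrable}). One would like to improve the construction of \cite{JM} so as to keep this property, by a better choice of the frame or of the coordinates, or by adding terms of higher degree. We show that generically this cannot be done, and that not a single nontrivial first integral can be saved.

\subsection{Tangency points}

Let $f=\det(X_1,\dots,X_n)$. A point $p\in\Z$ is a \textit{tangency point} if $df(p)\neq0$ and $\ker df(p)=\Delta_p$. After a constant orthogonal change of frame, which does not modify $H$, we have $X_n(p)=0$. Then $X_1(p),\dots,X_{n-1}(p)$ is an orthonormal basis of $\Delta_p$. Since all the $X_jf$ vanish at $p$, the formulas
$$
B_{ij}=X_iX_jf(p)\quad (i,j<n),\qquad \Omega=B-B^T,\qquad S=B+B^T
$$
define bilinear forms on $\Delta_p$. If $f$ is multiplied by a nonvanishing function, they are multiplied by a common nonzero constant.

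Let $m$ be the integer part of $(n-1)/2$. We say that $p$ is \textbf{nonresonant} if it satisfies the three following conditions.
\begin{enumerate}
\item[(H1)] The rank of $\Omega$ is $2m$, and its nonzero eigenvalues are $\pm i\omega_1,\dots,\pm i\omega_m$ with $\omega_1,\dots,\omega_m$ linearly independent over $\Q$. If $n$ is even, $S$ does not vanish on the line $\ker\Omega$.
\end{enumerate}
Under (H1) the space $V=\Delta_p/\ker\Omega$ carries the quotient metric and a symplectic form $\overline\Omega$. It also carries a symmetric form $\overline S$, obtained by identifying $V$ with the $S$-orthogonal of $\ker\Omega$. For odd $n$ we have simply $V=\Delta_p$.
\begin{enumerate}
\item[(H2)] The number $1$ is not a rational combination of the eigenvalues $\pm\nu_1,\dots,\pm\nu_m$ of $\overline\Omega^{\,-1}\overline S$.
\item[(H3)] The linear isometries of $V$ that preserve $\overline\Omega$ and $\overline S$ form a finite group.
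\end{enumerate}
These conditions involve the $2$-jet of the frame only. For $n=2$ they reduce to $X_1^2f(p)\neq0$, which is the usual generic condition of \cite{ABS}.

\subsection{Statements}

\begin{theorem}\label{Main}
Let $p$ be a nonresonant tangency point of an ARS of dimension $n\geq2$.
\begin{enumerate}
\item All first integrals on a connected neighborhood of $p$ are trivial.
\item If the ARS is real analytic, all first integrals on any connected open subset of $M$ are trivial, whether it meets $\Z$ or not.
\end{enumerate}
\end{theorem}

In dimension $3$ we can say exactly which forms $B$ are obstructions. The assumption $\Omega\neq 0$ below means that the step at $p$ is $2$.

\begin{theorem}\label{Three}
Let $n=3$ and $\Omega\neq0$, and let $\nu^2=-\det S/\det\Omega$. Call $B$ exceptional if $S$ is a multiple of the metric, or if $\nu^2$ is the square of a rational number $\geq1$.
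\begin{enumerate}
\item If an ARS has a tangency point whose form $B$ is not exceptional, both conclusions of Theorem \ref{Main} hold.
\item Every exceptional $B$ occurs at a tangency point of a linear ARS on the Heisenberg group which is equal to its solvable approximation and has a nontrivial first integral.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Generic}
Let $n\geq3$. For a residual set of frames in the Whitney $C^\infty$ topology:
\begin{enumerate}
\item The nilpotent approximation is integrable at every point.
\item Every tangency point $p$ is nonresonant, and the solvable approximation at $p$ has only trivial first integrals on every connected open subset of $\R^n$.
\item Every ARS that has the same solvable approximation at such a point $p$ has only trivial first integrals near $p$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remarks}.
\begin{enumerate}
\item Item 3 is a lower bound for the error of any integrable model at a generic tangency point. In privileged coordinates its frame must differ from the given one in homogeneous degree at most $0$. The nilpotent approximation attains this bound. The models are not assumed to be complete or to generate a finite dimensional Lie algebra.
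\item A tangency point with $\det B\neq0$ is a nondegenerate zero of $(f,X_1f,\dots,X_{n-1}f)$, so it persists under $C^2$-small perturbations. For $n=3$ we have $4\det B=(1-\nu^2)\det\Omega$. Hence the conditions $B\neq0$ for $n=2$, and $\Omega\neq0$, $\det B>0$, $S$ not a multiple of the metric for $n=3$, give $C^2$-\textit{open} sets of ARSs without nontrivial first integrals of any degree.
\item We do not claim that (H1)--(H3) are necessary for $n\geq4$. The restriction to polynomials in the momenta is necessary, see Section \ref{Exceptions}.
\end{enumerate}

\subsection{Earlier work}

Tangency points were studied in \cite{ABS} and \cite{BCGJ} in dimension $2$, in \cite{BCGM} and \cite{JM3} in dimension $3$, and in \cite{JM} in general. Bonnard, Charlot, Ghezzi and Janin \cite{BCGJ} integrate the two-dimensional nilpotent approximation. They describe the generic model as non integrable, because it loses its symmetries, and relate it to a dissipative pendulum. We do not know of an earlier proof of the nonexistence of first integrals at a tangency point, even for $n=2$.

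Kruglikov and Matveev \cite{KM} proved that a generic Riemannian metric has no nontrivial first integral. Their generic set is a countable intersection of open sets, one for each degree $d$, and the order of the jet that excludes the degree $d$ depends on $d$. Here one explicit condition on a $2$-jet excludes all the degrees. Non integrable Carnot groups are known (see \cite{MSS}), but they always have the first integrals given by the right-invariant fields.

Our proof compares the leading parts of a first integral for two different weights. The use of leading parts is classical (see \cite{Ziglin}). The averaging of Section \ref{Averaging} is a formal version of the splitting of the motion of a charged particle into gyration, bounce and drift \cite{Northrop}. Its first step is a Birkhoff normal form of the kind used in contact sub-Riemannian geometry in \cite{CHT}.

\section{Normal form and weights}

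Except in Proposition \ref{Integrable} and Sections \ref{Smooth} and \ref{Genericity}, the point $p=0$ is a tangency point that satisfies (H1). \textbf{When $n$ is odd, the variables $y$ and $\xi$ below are to be omitted, and $\kappa=0$.}

\subsection{Coordinates}\label{Coordinates}

We split $x\in\R^{2m}$ into blocks $x^j=(x_{2j-1},x_{2j})$. Let $\T$ be the torus of the rotations of these blocks, and let $\sigma$ be the matrix that acts on each of them by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The form $\Omega_{ij}=df([X_i,X_j])(0)$ has maximal rank. By the Pfaff--Darboux theorem there are coordinates $(x,y,z)\in\R^{2m}\times\R\times\R$ in which $X_1,\dots,X_{n-1}$ span the same distribution as
$$
Y_i=\pa_{x_i}-\tfrac12(\sigma x)_i\,\pa_z\quad(1\leq i\leq 2m)\qquad\mbox{and}\qquad \pa_y .
$$
This distribution is preserved by the linear symplectic changes of $x$, and by replacing $y$ with a nonzero multiple of $y$ plus a linear form in $x$. By symplectic diagonalization of the metric we can thus assume that the vectors $\sqrt{\lambda_j}\,Y_{2j-1}$, $\sqrt{\lambda_j}\,Y_{2j}$, $\pa_y$ are orthonormal at $0$, for some $\lambda_j>0$.

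After multiplying $f$ by a nonvanishing function we have
$$
X_n=f\pa_z+\textstyle\sum_i t_iY_i+t_0\pa_y,\qquad t_i(0)=0 .
$$
Give $x,y$ the weight $1$ and $z$ the weight $2$. Completing a square we get
\begin{equation}\label{f}
f=az+q(x)+\kappa\,(y+\ell(x))^2+\mbox{terms of weight}>2,
\end{equation}
where $a\neq0$, $q$ is quadratic, $\ell$ is linear, and $\kappa\neq0$ if $n$ is even. For $n\geq3$ these coordinates are privileged, and we see that $\widehat X_n=0$.

Since $Y_iY_jz=\sigma_{ij}/2$, we have $\overline\Omega=a\sigma$ and $\overline S=2\Hess q$ in the basis $(Y_i)$. Consequently:
\begin{itemize}
\item the $\lambda_j$ are linearly independent over $\Q$;
\item the eigenvalues of $\sigma\Hess q$ are $\pm a\nu_j/2$;
\item (H3) means that no nontrivial one-parameter subgroup of $\T$ preserves $q$.
\end{itemize}

\noindent\textbf{Example 1}

Let $\lambda_1,\dots,\lambda_m$ be the square roots of the first $m$ primes, and consider on $\R^n$ the frame
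$$
\sqrt{\lambda_j}\,Y_{2j-1},\quad \sqrt{\lambda_j}\,Y_{2j},\quad \pa_y,\quad (z+x_2^2+x_4^2+\dots+x_{2m}^2+y^2)\,\pa_z .
$$
All the $\nu_j$ vanish and the origin is nonresonant. By Theorem \ref{Main} the associated Riemannian metric has no nontrivial Killing tensor on any connected open subset of $\R^n\setminus\Z$. For $n=2$ this metric is $dy^2+(z+y^2)^{-2}dz^2$.
\fin

\subsection{The two weights}\label{Weights}

We use the convention $\{p_{x_i},x_i\}=1$. The momenta of $Y_i$, $\pa_y$, $\pa_z$ are denoted by $h_i$, $\xi$, $\rho$, so that $\{h_i,h_j\}=\sigma_{ij}\rho$.

A \textit{formal integral} of degree $d$ is a homogeneous polynomial of degree $d$ in $(h,\xi,\rho)$, with coefficients in $\C[[x,y,z]]$, that commutes with the Taylor series of $H$. We consider two weights:
$$
\begin{array}{c|cccc}
 & x,\ y & z & h,\ \xi & \rho\\ \hline
w & 1 & 2 & -1 & -2\\
v & 1 & 2 & 0 & -2
\end{array}
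$$
For $F\neq0$ we denote by $v(F)$ the smallest $v$-weight of its monomials, and call \textit{$v$-leading part} the sum of its terms of that weight. The same goes for $w$. Let
$$
E_j=|h^j|^2,\qquad E=\sum_j\lambda_jE_j,\qquad \varphi=\rho\left(az+q(x)+\kappa(y+\ell(x))^2\right).
$$
The leading parts of $H$ for $w$ and for $v$ are respectively
$$
\widehat H=E+\xi^2\qquad\mbox{and}\qquad K=E+\xi^2+\varphi^2,
$$
and $v(K)=0$. For $n\geq3$, $\widehat H$ is the Hamiltonian of the nilpotent approximation. The Poisson bracket is homogeneous for $w$. Hence the $w$-leading part $\widehat F$ of a nonzero formal integral is a polynomial such that
\begin{equation}\label{hat}
\{\widehat H,\widehat F\}=0,\qquad v(F)\leq v(\widehat F).
\end{equation}
We will prove that $v(\widehat F)\leq0$, and that $v(F)\geq0$ at a nonresonant point. Theorem \ref{Main} will come from the case of equality.

\vskip 0.2cm
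\noindent\textbf{The tilted case.} For $n=3$ we need a variant of $v$, which serves in Section \ref{Nodes} only. We choose linear coordinates $u_1,u_2$ on the $x$-plane and give them the $v$-weights $1+\eps$ and $1-\eps$, where $0<\eps<1$. The other weights are unchanged. In this case we \textit{assume} that (\ref{f}) holds for the new weights, with a polynomial $q$ that is $v$-homogeneous of weight $2$, but not necessarily quadratic. The $v$-leading part of $H$ is then still $K$.

\section{The nilpotent case}

The first statement is probably known, and is included for comparison with Theorem \ref{Main}.

\begin{proposition}\label{Integrable}
At a point of step at most $2$ the nilpotent approximation is integrable.
\end{proposition}
\demo
Let $x\in\R^k$ and $z\in\R^{n-k}$ be the privileged coordinates of weights $1$ and $2$. The Hamiltonian $\widehat H$ is a quadratic form in $(x,p_x)$ whose coefficients are polynomials in $p_z$. Let $A_t$ be the Hamiltonian matrix of $\widehat H+t\sum_{i=1}^k i\,(x_i^2+p_{x_i}^2)$. The components of $p_z$ and the quadratic forms associated with $A_t,A_t^3,\dots,A_t^{2k-1}$ are $n$ commuting polynomials. Their top coefficients in $t$ are independent (Vandermonde), so they are algebraically independent over $\R(t)$.

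Consider the $\R(t)$-algebra that they generate, and let $\mathcal C$ be the set of the values at $t=0$ of its elements regular at $t=0$. It is a Poisson commutative algebra that contains $\widehat H$. A finite dimensional $\R(t)$-space of polynomials has a basis, regular at $t=0$, whose values at $t=0$ are independent. Hence for some $c$ and all $D$ the elements of $\mathcal C$ of total degree at most $cD$ have at least $\binom{D+n}{n}$ distinct lexicographic leading monomials. The exponents of these monomials cannot all lie in a subspace of dimension $n-1$. Polynomials with linearly independent leading exponents are algebraically independent, so $\mathcal C$ contains $n$ independent elements.
\fin

We return to the tangency point and set
$$
P=\rho x-\sigma h,\qquad s=z\rho+\tfrac12\,x\cdot h .
$$
The $P_i$ are momenta of right-invariant fields of the Heisenberg group, and $s$ generates its dilations. A direct computation gives
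\begin{equation}\label{brackets}
\begin{array}{c}
\{P_i,h_j\}=\{P_i,\rho\}=\{h_i,\rho\}=0,\qquad \{P_i,P_j\}=-\sigma_{ij}\rho,\\[1mm]
\{\rho,s\}=\rho,\qquad \{h_i,s\}=\tfrac12h_i,\qquad \{P_i,s\}=\tfrac12P_i .
\end{array}
\end{equation}

\begin{proposition}\label{Upper}
Let $n\geq3$ and let $\widehat F\neq0$ be a polynomial that commutes with $\widehat H$.
\begin{enumerate}
\item $v(\widehat F)\leq0$.
\item If $v(\widehat F)=0$, the $v$-leading part of $\widehat F$ is invariant under $\T$ acting on the variable $x$ alone.
\item In the tilted case, $v(\widehat F)=0$ implies that $\widehat F$ is a polynomial in $\widehat H$.
\end{enumerate}
\end{proposition}
\demo
Let
$$
L_j=\frac{|P^j|^2-E_j}{\rho}=\rho|x^j|^2-2\,x^j\cdot\sigma h^j,\qquad N=2\xi s-Ey,
$$
where $N$ is omitted for odd $n$. We first show that $\widehat F\in\C[\rho,P,L,\xi,N]$.

Once $\rho$ is inverted we can use $(\rho,P,h,s,y,\xi)$ as variables. By (\ref{brackets}), $\{\widehat H,\cdot\}$ is the sum of two commuting operators. The first one rotates each block $h^j$ at the speed $2\lambda_j\rho$. The second one is $E\pa_s+2\xi\pa_y$, which is locally nilpotent. The $\lambda_j$ being rationally independent, the sum is injective on every nontrivial weight space of $\T$ acting on $h$. Thus $\widehat F$ belongs to $\C[\rho^{\pm1},P,E_1,\dots,E_m,\xi][s,y]$ and is killed by $E\pa_s+2\xi\pa_y$.

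For odd $n$ this means that $\widehat F$ does not depend on $s$. For even $n$ its component of degree $k$ in $(s,y)$ is $cN^k$, where $c$ is a rational function of the other variables. As $E$ and $\xi$ are coprime, the only possible denominators of $c$ are powers of $\rho$. In both cases $\widehat F\in\C[\rho^{\pm1},P,L,\xi,N]$. On $\{\rho=0\}$ the functions $P,L_j,\xi,N$ become
$$
-\sigma h,\qquad -2\,x^j\cdot\sigma h^j,\qquad \xi,\qquad \xi\,x\cdot h-Ey,
$$
which are algebraically independent. Since $\widehat F$ has no pole, no negative power of $\rho$ occurs.

Using $|P^j|^2=E_j+\rho L_j$, we write $\widehat F$ as a combination of monomials in $\rho,P_i,E_j,L_j,\xi,N$ of degree at most $1$ in each $P_{2j}$. These generators have the following leading parts and weights:
$$
\begin{array}{c|cccccc}
 &\rho&P_i&E_j&L_j&\xi&N\\ \hline
v\mbox{-leading part}&\rho&\rho x_i&E_j&\rho|x^j|^2&\xi&2\xi z\rho\\
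v&-2&-1&0&0&0&0
\end{array}
$$
The products $x_1^\alpha x_2^\beta(x_1^2+x_2^2)^\gamma$ with $\beta\leq1$ form a basis of $\C[x_1,x_2]$, and the same holds in each block. So the leading parts of our monomials are linearly independent, and $v(\widehat F)$ is the smallest weight of the monomials that occur. This proves item 1. If $v(\widehat F)=0$ these monomials contain neither $\rho$ nor $P$, which proves item 2.

In the tilted case we use $u_1(P),u_2(P)$ instead of $P_1,P_2$. Their leading parts $\rho u_1,\rho u_2$ have negative weights. The leading part of $L_1$ is a positive multiple of $\rho u_2^2$, of weight $-2\eps$. The same argument applies, and $E_1$ is now the only generator of weight $0$.
\fin

\section{The non-nilpotent case}

\subsection{Averaging}\label{Averaging}

Let $r=\sqrt\rho$, $U=P/r$ and $W=h/r$. Conversely
\begin{equation}\label{change}
\rho=r^2,\qquad h=rW,\qquad x=\frac{U+\sigma W}{r},\qquad z=\frac{s-\frac12U\cdot W}{r^2}.
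\end{equation}
The new variables have the following degrees in the momenta, and we give them the following weights:
$$
\begin{array}{c|cccccc}
 & r&U&W&s&y&\xi\\ \hline
\mbox{degree}&1/2&1/2&1/2&1&0&1\\
v&-1&0&1&0&1&0
\end{array}
$$
In the tilted case $u_1(U)$ and $u_2(U)$ have the weights $\eps$ and $-\eps$.

We work with formal series in these variables that are homogeneous for the degree, negative powers being allowed for $r$ only. In a given degree the exponent of $r$ is determined by the other ones, and there are finitely many monomials of weight less than a given bound.

The leading parts of the expressions (\ref{change}) are $r^2$, $rW$, $U/r$ and $s/r^2$. They are algebraically independent and have the weights of $\rho,h,x,z$. So the substitution (\ref{change}) preserves $v$, and on leading parts it reduces to
\begin{equation}\label{graded}
\rho=r^2,\qquad h=rW,\qquad x=U/r,\qquad z=s/r^2 .
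\end{equation}
We identify leading parts by means of (\ref{graded}). With $I_j=|W^j|^2$ we get $K=E+\xi^2+\varphi^2$, where
$$
E=r^2\sum_j\lambda_jI_j,\qquad \varphi=\tau+\kappa\eta^2,\qquad \tau=as+r^2q(U/r),\qquad \eta=ry+\ell(U).
$$

By (\ref{brackets}) the only nonzero brackets of the new variables are
$$
\{W_i,W_j\}=\sigma_{ij},\qquad \{\xi,y\}=1,\qquad \{U_i,U_j\}=-\sigma_{ij},\qquad\{r,s\}=r/2 .
$$
The Poisson bracket is therefore a sum $\{\,,\}_2+\{\,,\}_1+\{\,,\}_0$. These three brackets act respectively on $W$, on $(y,\xi)$ and on $(U,r,s)$, and $\{\,,\}_i$ lowers the weight by $i$. Finally let
$$
\Ri=\C[I_1,\dots,I_m,U,r^{\pm1}],\qquad \delta=\{\tau,\cdot\}_0 .
$$
The derivation $\delta$ preserves $\Ri$, and $\delta I_j=0$, $\delta r=-ar/2$. Since $a\neq0$ we have $\Ri[s]=\Ri[\tau]$, and $K$ is transcendental over $\Ri$.

\begin{proposition}\label{Lower}
The $v$-leading part of a nonzero formal integral has the form
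$$
G=\sum_kK^k\,\Gamma_k,\qquad\mbox{where }\ \Gamma_k\in\Ri\ \mbox{ and }\ \delta\Gamma_k=0 .
$$
This holds in the tilted case as well.
\end{proposition}

For even $n$ we need a lemma about the quartic oscillator. It is an elementary case of the freeness of Petrov modules (see \cite{Gavrilov}). Let $\F$ be the field of fractions of $\Ri[\tau]$, and consider on $\F[\eta,\xi]$ the $\F$-linear derivation
$$
\D=\{K,\cdot\}_1=r\,(2\xi\,\pa_\eta-4\kappa\eta\varphi\,\pa_\xi).
$$

\begin{lemma}\label{Quartic}
The kernel of $\D$ is $\F[K]$. If $A,C\in\F[K]$ and $A+C\varphi\in\im\D$, then $A=C=0$.
\end{lemma}
\demo
Grade $\F[\eta,\xi]$ by giving the orders $1$ and $2$ to $\eta$ and $\xi$. The top parts of $K$ and $\D/r$ are $K_0=\xi^2+\kappa^2\eta^4$ and $\D_0=2\xi\pa_\eta-4\kappa^2\eta^3\pa_\xi$.

In the real plane the nontrivial orbits of $\D_0$ are the ovals on which $K_0$ is constant. Hence a real homogeneous polynomial killed by $\D_0$ is a multiple of a power of $K_0$, with an integer exponent because $K_0$ is squarefree. Moreover $K_0^j$ and $K_0^j\eta^2$ are not in $\im\D_0$, because their means on the ovals are positive. These linear statements remain true after extension of the scalars to $\F$.

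Let $R\notin\F[K]$. Subtracting an element of $\F[K]$ we can assume that $\D_0$ does not kill the top part of $R$. Then $\D R\neq0$, and its top part belongs to $\im\D_0$. On the other hand, if $(A,C)\neq(0,0)$, the top part of $A+C\varphi$ is a nonzero multiple of some $K_0^j$ or $K_0^j\eta^2$.
\fin

\noindent\textit{Proof of Proposition \ref{Lower}.}
Let $F$ be the formal integral and $G$ its leading part. Derivations act on polynomials in an indeterminate $T$ through their coefficients.
\begin{enumerate}
\item \textit{Elimination of $W$.} Let $\T$ act on $W$. This action preserves the bracket and the weights, and the invariant series are those that depend on $W$ through the $I_j$. The operator $\{K,\cdot\}_2=r^2\{\sum\lambda_jI_j,\cdot\}_2$ kills the invariant series. By (H1) it is invertible on the series of mean zero.

Suppose that $H$ is not invariant. Let $R$ be the leading part of the difference between $H$ and its mean, and let $\alpha>0$ be its weight. There is a $\chi$ of degree $1$ and weight $\alpha+2$ such that $\{K,\chi\}_2=R$. The operator $\{\chi,\cdot\}$ preserves the degree and raises the weight by at least $\alpha$. Its exponential is thus a Poisson automorphism that changes no leading part, and it transforms $H$ into $H-R$ plus terms of weight greater than $\alpha$. When we iterate, the successive $\alpha$ tend to infinity, so the product of the automorphisms converges. We can therefore assume that $H$ is invariant.

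The terms of lowest weight in $\{H,F\}=0$ give $\{K,G\}_2=0$, so $G$ is invariant. The mean of $F$ commutes with $H$ and still has the leading part $G$. We replace $F$ by this mean. Since $\{\,,\}_2$ vanishes on pairs of invariant series, we are left with
\begin{equation}\label{reduced}
\{H,F\}_1+\{H,F\}_0=0 .
\end{equation}

\item \textit{The odd dimensions.} Here $K=E+\tau^2$ with $E\neq0$, and (\ref{reduced}) gives $\{K,G\}_0=0$. The ring $\Ri[\tau]$ is free over $\Ri[K]$ with basis $1,\tau$. Write $G=\Gamma(K)+\tau\Theta(K)$ with $\Gamma,\Theta\in\Ri[T]$. We have $\{K,\tau\}_0=aE$, and $\{K,g\}_0=2\tau\,\delta g$ for $g\in\Ri$. Consequently
$$
\delta\Gamma=0,\qquad aE\,\Theta+2(T-E)\,\delta\Theta=0 .
$$
If $\Theta\neq0$, write $\Theta=(T-E)^j\Theta_1$ with $\Theta_1(E)\neq0$. Divide the second equation by $(T-E)^j$ and set $T=E$. As $\delta(T-E)=aE$, we obtain $(2j+1)aE\,\Theta_1(E)=0$, a contradiction. Hence $G=\Gamma(K)$.

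\item \textit{The even dimensions.} Let $H_1$ and $G_1$ be the components of $H$ and $F$ of weights $1$ and $v(F)+1$. The two lowest weights in (\ref{reduced}) give
$$
\D G=0,\qquad \D G_1+\{H_1,G\}_1+\{K,G\}_0=0 .
$$
By Lemma \ref{Quartic}, $G=\Gamma(K)$ with $\Gamma\in\F[T]$. Since $K$ is monic in $\xi$, the coefficients of $\Gamma$ belong to $\Ri[s]$. We have $\{H_1,G\}_1=-\D\big(\Gamma'(K)H_1\big)$, and therefore $\{K,G\}_0\in\im\D$.

For $g\in\Ri[s]$, the bracket $\{\eta,g\}_0$ is the sum of $\frac12\eta\,\pa_sg$ and of an element of $\Ri[s]$. It follows that
$$
\{K,G\}_0=(E+2\kappa\eta^2\varphi)\,(\pa_s\Gamma)(K)+2\varphi\,(\delta\Gamma)(K)+\eta\varphi\,C_1
$$
with $C_1\in\F[K]$. The derivation $\D$ commutes with $(\eta,\xi)\mapsto(-\eta,-\xi)$. So the even part of this expression, made of its first two terms, belongs to $\im\D$. Moreover $\im\D$ is an $\F[K]$-module that contains
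$$
\frac1{2r}\D(\eta\xi)=\xi^2-2\kappa\eta^2\varphi=K-E-\tau\varphi-3\kappa\eta^2\varphi .
$$
Eliminating $\kappa\eta^2\varphi$ we find
$$
\frac{E+2K}{3}\,(\pa_s\Gamma)(K)+\Big(2(\delta\Gamma)(K)-\frac{2\tau}{3}(\pa_s\Gamma)(K)\Big)\varphi\ \in\ \im\D .
$$
Lemma \ref{Quartic} gives first $\pa_s\Gamma=0$, that is $\Gamma\in\Ri[T]$, and then $\delta\Gamma=0$.
\end{enumerate}
\fin

\subsection{Formal integrals}

\begin{proposition}\label{Formal}
At a nonresonant tangency point, a nonzero formal integral has an even degree $d$ and is a constant multiple of $H^{d/2}$.
\end{proposition}
\demo
Let $F$ be such an integral, and $G=\sum K^k\Gamma_k$ its $v$-leading part. Each $\Gamma_k$ has the degree $d-2k$ and the weight $v(F)$.

As $q$ is quadratic, $\tau=as+q(U)$ and $\delta U=(\sigma\Hess q)\,U$. So $\delta$ preserves the space of the products of $r^bI^\alpha$ by the homogeneous polynomials of a given degree $e$ in $U$. Its eigenvalues on this space have the form
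\begin{equation}\label{eigen}
\frac a2\Big(-b+\sum_jk_j\nu_j\Big),\qquad k_j\in\mathbb Z,\quad \sum_j|k_j|\leq e .
\end{equation}
By (H2) they do not vanish if $b\neq0$. Hence $\Gamma_k\in\C[I,U]$, and $v(F)\geq0$.

Let $k$ be the largest index such that $\Gamma_k\neq0$. We claim that $v(F)=0$ and that $\Gamma_k$ is a constant, so that $d=2k$. For $n=2$ this is clear, since there are no variables $I,U$.

Let $n\geq3$. By (\ref{hat}) and Proposition \ref{Upper},
$$
0\leq v(F)\leq v(\widehat F)\leq0 .
$$
Thus the $\Gamma_j$ depend on $U$ only, and in the original variables $G=\sum_jK^j\rho^{d-2j}\Gamma_j(x)$. Each factor $\rho^{d-2j}\Gamma_j(x)$ has the $w$-weight $0$, so the $w$-leading part of $G$ is
$$
\widehat H^k\rho^{d-2k}\,\Gamma_k(x).
$$
Since $v(\widehat F)=v(F)$, this is also the $v$-leading part of $\widehat F$: both are the sum of the terms of $F$ that minimize $v$ and $w$ at the same time. By Proposition \ref{Upper} the polynomial $\Gamma_k$ is $\T$-invariant, that is $\Gamma_k=\Phi(|U^1|^2,\dots,|U^m|^2)$.

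Let $q=\sum_\beta q_\beta$, $\beta\in\mathbb Z^m$, be the decomposition of $q$ into weight vectors of $\T$. The equation $\delta\Gamma_k=\{q(U),\Gamma_k\}_0=0$ reads
$$
\sum_\beta(\beta\cdot\nabla\Phi)\,q_\beta=0 .
$$
The terms of this sum lie in different weight spaces, so they all vanish. The $\beta$ such that $q_\beta\neq0$ span $\R^m$, because a vector orthogonal to all of them would generate a subgroup of $\T$ that preserves $q$, against (H3). Hence $\nabla\Phi=0$, and the claim is proved.

If $F-\Gamma_kH^{d/2}$ were not zero, the claim would apply to it. Its part of $v$-weight $0$ would then contain a term in $K^{d/2}$, which has just been removed.
\fin

\subsection{Smooth and analytic integrals}\label{Smooth}

Theorem \ref{Main} follows from Proposition \ref{Formal} and the next lemma.

\begin{lemma}\label{Continuation}
If all formal integrals at some point $p$ of an ARS are polynomials in $H$, both conclusions of Theorem \ref{Main} hold.
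\end{lemma}
\demo
We use standard facts (see \cite{ABB}). A small ball centered at a point $p'$ is a neighborhood of $p'$, and each of its points is joined to $p'$ by a minimizer that stays in the ball. If the endpoint is not in $\Z$ this minimizer is a normal geodesic, because an abnormal covector is nonzero and annihilates the distribution.
\begin{enumerate}
\item Let $F$ be a first integral on a connected open set $O$, whose coefficients are flat at some $p'\in O$. Then $F$ is flat at every point of $T_{p'}^*M$. Being invariant under the flow, it is flat along all the normal extremals that start from this fibre and stay over $O$. A polynomial that is flat at one point is zero. So $F$ vanishes over the nonsingular points of a small ball centered at $p'$, hence over the whole ball. The set of the points where the coefficients are flat is thus open and closed, and $F=0$ on $O$.

For a homogeneous first integral near $p$ it remains to apply this to $F-cH^{d/2}$ with the right constant $c$, or to $F$ if $d$ is odd.

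\item Assume that the ARS is analytic. Let $\psi(t)$, $0\leq t\leq1$, be a normal extremal from $p_0$ to $p_1$, and let $F$ be an analytic first integral of degree $d$ near $p_1$. The germs of $F\circ e^{(1-t)\vec H}$ at $\psi(t)$ are invariant under the flow, so they form an analytic continuation of $F$ along $\psi$. The vanishing of the derivatives of order $d+1$ along the fibres is preserved by analytic continuation. At $t=0$ we therefore get an analytic first integral near $p_0$, and if it is trivial so is $F$.

Any point can be joined to $p$ by a finite chain of normal geodesics. Indeed $M$ is connected, and two small balls that meet have a nonsingular point in common. Hence all analytic germs of first integrals are trivial.

Finally let $F$ be a first integral on a connected open set $O$. On $O\setminus\Z$ it corresponds to a parallel section of an analytic linear connection (\cite{KM}, Theorem 8), so it is analytic there. It thus coincides with a polynomial in $H$ near some point, and on all of $O$ by the argument of item 1.
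\end{enumerate}
\fin

\section{The dimension three}

In this section $n=3$ and $\Omega\neq0$, so that (H1) holds. Condition (H3) means that $S$ is not a multiple of the metric, and (H2) that $\nu$ is not a nonzero rational number. To prove the first item of Theorem \ref{Three} it is therefore enough to treat the case $0<\nu<1$.

\subsection{The case $0<\nu<1$}\label{Nodes}

We choose linear coordinates with $du_1\wedge du_2=dx_1\wedge dx_2$ and $q=\frac{a\nu}{2}u_1u_2$, and we use the tilted weight with $\eps=\nu$. We must first arrange that (\ref{f}) holds for this weight. The only monomials in $(u_1,u_2,z)$ with $w\geq3$ and $v\leq2$ are the $u_2^k$ with $k\geq3$ and $k(1-\nu)\leq2$.

Let $\zeta=z+\frac12u_1u_2$. The fields $Y_1,Y_2$ span the kernel of $d\zeta-u_1du_2$, and
$$
az+q=a\Big(\zeta-\frac{1-\nu}{2}\,u_1u_2\Big).
$$
For $k\geq3$ the mapping
$$
(u_1,u_2,\zeta)\longmapsto(u_1+kt\,u_2^{k-1},\ u_2,\ \zeta+t\,u_2^k)
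$$
preserves $d\zeta-u_1du_2$ and is tangent to the identity, so it preserves the normalizations of Section \ref{Coordinates}. It adds to $f$ the term $at\big(1-\frac{k(1-\nu)}{2}\big)u_2^k$, and terms of $w$-weight greater than $k$. Taking $k=3,4,\dots$ in turn, we remove in finitely many steps all the $u_2^k$ with $k(1-\nu)<2$. Then (\ref{f}) holds for the tilted weight with
$$
q=\frac{a\nu}{2}\,u_1u_2+c\,u_2^k,
$$
where the last term is present only if $k=2/(1-\nu)$ is an integer.

Let $U_i$ stand for $u_i(U)$. On $\C[U,r^{\pm1}]$ we have
$$
\delta=\frac a2\big(\nu U_1\pa_{U_1}-\nu U_2\pa_{U_2}-r\pa_r\big)+ck\,r^{2-k}U_2^{k-1}\pa_{U_1}.
$$
The first term multiplies a monomial by $a/2$ times its weight. The second one preserves the weight and is locally nilpotent. Hence the kernel of $\delta$ in $\C[U,r^{\pm1}]$ has the weight $0$. As $v(I_1)=2$, Proposition \ref{Lower} gives $v(F)\geq0$ for every nonzero formal integral $F$.

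By (\ref{hat}) and Proposition \ref{Upper}, $d$ is even and $\widehat F=c'\widehat H^{d/2}$. In particular $w(F)=-d$. The formal integral $F-c'H^{d/2}$ has no term of $w$-weight $-d$, so it is zero. Lemma \ref{Continuation} completes the proof of the first item of Theorem \ref{Three}.
\fin

\subsection{The exceptional forms}\label{Exceptions}

The second item of Theorem \ref{Three} is given by the following example.

\vskip 0.2cm
\noindent\textbf{Example 2}

Any $B$ with $\Omega\neq0$ can be written $B=\frac a2\sigma+\Hess q$, with $a\neq0$ and $q$ quadratic. Consider in $\R^3$:
$$
X_1=Y_1,\qquad X_2=Y_2,\qquad X_3=\X=az\,\pa_z+\Big(\frac a2\,x+\sigma\nabla q(x)\Big)\cdot\pa_x .
$$
The determinant of this frame is $az+q(x)$, so the origin is a tangency point with the form $B$. The field $\X$ is homogeneous of degree $0$ and generates automorphisms of the Heisenberg group. This ARS is thus linear and equal to its solvable approximation.

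If $S$ is a multiple of the metric, the rotations of the $x$-plane preserve $H$, and their momentum is a first integral of degree $1$.

Assume now that $\nu\neq0$, and let $h_\X$ be the momentum of $\X$. The operator $\{h_\X,\cdot\}$ multiplies $\rho$ by $-a$. It preserves the span of $P_1,P_2$, where it has eigenvectors $P_\pm$ with the eigenvalues $-\frac a2(1\pm\nu)$. Since $\rho$ and $P$ commute with $h$,
$$
\{H,\rho\}=-2a\,h_\X\,\rho,\qquad \{H,P_\pm\}=-a(1\pm\nu)\,h_\X\,P_\pm .
$$
If $\nu=k/l$ with integers $k\geq l\geq1$, it follows that
$$
F=P_-^{\,2l}\,\rho^{\,k-l}
$$
is a first integral. It is a product of real linear forms in the momenta, hence is not trivial.
\fin

\noindent\textbf{Remarks}.
\begin{enumerate}
\item For every $\nu\neq0$ the function $P_+P_-/\rho$ commutes with $H$. So Theorem \ref{Main} does not extend to functions that are rational in the momenta.
\item If $\nu=k/l\geq1$ is in lowest terms, the least degree of a nontrivial first integral of Example 2 lies between $l/2$ and $k+l$. In particular it is unbounded among the solvable approximations of dimension $3$. Indeed $v(F)\leq0$ holds without (H2), so the monomials of $\Gamma_j$ have $b\geq0$, and hence $e\leq2d$, in (\ref{eigen}). For $2d<l$ these eigenvalues cannot vanish with $b\neq0$. As $S$ is indefinite (H3) holds, and the proof of Proposition \ref{Formal} applies.
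\end{enumerate}

\section{Genericity}\label{Genericity}

\begin{lemma}\label{Thom}
For a residual set of frames all tangency points are nonresonant.
\end{lemma}
\demo
Let $\mathcal T$ be the set of the $2$-jets of frames whose source is a tangency point. It is a semialgebraic submanifold of codimension $n$: one condition says that the corank is $1$, and $n-1$ conditions on the first derivatives say that $df$ vanishes on $\Delta_p$.

Within $\mathcal T$ the form $B$ can be perturbed arbitrarily. To see this, take linear coordinates $(x_1,\dots,x_{n-1},z)$ with $X_j(0)=\pa_{x_j}$, and add $\sum_iC_{ij}x_i\,\pa_z$ to $X_j$ for $j<n$. Since $X_n(0)=0$ the $1$-jet of $f$ does not change, and its $2$-jet is restored by adding to $X_n$ a small quadratic multiple of $\pa_z$. The new form is $B+\pa_zf(0)\,C$.

By a first small perturbation of $B$ we obtain (H1). By a second one, of $S$ only, we obtain that no diagonal block of $\overline S$ is a multiple of the identity, which implies (H3). Multiplying $S$ by a number close to $1$, outside a countable set, we obtain (H2). So the nonresonant jets are dense in $\mathcal T$.

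The other jets of $\mathcal T$ form a countable union of semialgebraic sets, because there are countably many rational relations. These sets have empty interior in $\mathcal T$, hence are finite unions of submanifolds of codimension greater than $n$. By Thom's transversality theorem (see \cite{GG}) a residual set of frames avoids them.
\fin

\noindent\textit{Proof of Corollary \ref{Generic}.}
For $n\geq3$ a generic frame has step at most $2$ at every point (see \cite{JM}), so item 1 is Proposition \ref{Integrable}.

Let $p$ be a tangency point. It is nonresonant by Lemma \ref{Thom}. In any privileged coordinates, the component of lowest weight of $f$ is
$$
f_2=\det(\widehat X_1,\dots,\widehat X_{n-1},\widetilde X_n),
$$
of weight $2$. Moreover $df(0)=df_2(0)$ and $B_{ij}=\widehat X_i\widehat X_jf_2$. Hence $p$ is a tangency point, with the same form $B$, of the solvable approximation and of every ARS that has this solvable approximation. Item 3 follows from the first part of Theorem \ref{Main}. Item 2 follows from the second part, since the solvable approximation is polynomial.
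\fin

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \textit{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{ABS} A. Agrachev, U. Boscain, M. Sigalotti, \textit{A Gauss-Bonnet-like formula on two-dimensional almost-Riemannian manifolds}, Discrete Contin. Dyn. Syst. 20 (2008) 801--822.

\bibitem{BCGJ} B. Bonnard, G. Charlot, R. Ghezzi, G. Janin, \textit{The sphere and the cut locus at a tangency point in two-dimensional almost-Riemannian geometry}, J. Dyn. Control Syst. 17 (2011), arXiv:1009.2612.

\bibitem{BCGM} U. Boscain, G. Charlot, M. Gaye, P. Mason, \textit{Local properties of almost-Riemannian structures in dimension 3}, Discrete Contin. Dyn. Syst. 35 (2015) 4115--4147.

\bibitem{CHT} Y. Colin de Verdi\`ere, L. Hillairet, E. Tr\'elat, \textit{Spectral asymptotics for sub-Riemannian Laplacians, I: Quantum ergodicity and quantum limits in the 3-dimensional contact case}, Duke Math. J. 167 (2018) 109--174.

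\bibitem{Gavrilov} L. Gavrilov, \textit{Petrov modules and zeros of Abelian integrals}, Bull. Sci. Math. 122 (1998) 571--584.

\bibitem{GG} M. Golubitsky, V. Guillemin, \textit{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{JM} Ph. Jouan, R. Manr\'iquez, \textit{General nilpotent and solvable approximations of almost-Riemannian structures}, arXiv:2204.04979 (2022).

\bibitem{JM3} Ph. Jouan, R. Manr\'iquez, \textit{Solvable approximations of 3-dimensional almost-Riemannian structures}, Math. Control Relat. Fields 12 (2022).

\bibitem{KM} B. Kruglikov, V. S. Matveev, \textit{The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta}, Nonlinearity 29 (2016), arXiv:1510.01493.

\bibitem{MSS} R. Montgomery, M. Shapiro, A. Stolin, \textit{A nonintegrable sub-Riemannian geodesic flow on a Carnot group}, J. Dyn. Control Syst. 3 (1997) 519--530.

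\bibitem{Northrop} T. G. Northrop, \textit{The Adiabatic Motion of Charged Particles}, Interscience, 1963.

\bibitem{Ziglin} S. L. Ziglin, \textit{Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I}, Funct. Anal. Appl. 16 (1982) 181--189.

\end{thebibliography}

\end{document}
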